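# The Pointwise Redundancy of Transition Diagrams with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study sequential lossless coding of piecewise-stationary memoryless sources by transition diagrams with at most $S$ live states. Each state is a Krichevsky–Trofimov estimator, weight moves only from older states to newer ones, and all decisions are deterministic but otherwise arbitrary functions of the past. Let $\delta=C\ln(N/C)/N$, where $N$ is the sequence length and $C$, $1\le C\le N/2$, is a known bound on the number of source transitions. For fixed $S$ and a fixed alphabet, the best worst-case pointwise redundancy per letter is shown to be $\Theta(\delta^{2S/(2S+1)})$. If the live states must be chosen independently of the data, it is $\Theta(\delta^{S/(S+1)})$. Thus, in order of redundancy, $S$ states chosen by decisions are worth exactly $2S$ states chosen in advance. In particular, a single state can improve the square-root rate of Shamir and Merhav to $\delta^{2/3}$, and no elimination rule gives such a diagram logarithmic total redundancy on every sequence.**

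*Index Terms*— **Change detection, individual sequences, lower bounds, piecewise-stationary memoryless source, redundancy, sequential coding, transition diagram, universal coding.**

## I. Introduction

A sequential code for a source whose statistics change abruptly must choose how much of the past to trust. A common solution is to run several estimators, started at different times, and to mix them by means of a *transition diagram*. The work per letter is governed by the number of estimators, or *states*, kept alive. It is therefore natural to ask what redundancy a given number of states can achieve. We consider this question for a *piecewise-stationary memoryless source* (PSMS) over $r$ letters, with at most $C$ transitions in $N$ time units.

Without complexity constraints, Merhav [7] showed that for fixed $C$ the optimal redundancy per letter is asymptotically $[\frac{r-1}{2}(C+1)+C]\ln N/N$. Willems [12] introduced the linear transition diagram, and Shamir and Merhav [9] found weights with which it attains this bound. Diagrams with $O(\ln N)$ states lose a logarithmic factor [13], [11]. Further tradeoffs, in which the number of states still grows with $N$, were obtained by György, Linder, and Lugosi [4] and by Gokcesu and Gokcesu [2]. In all these schemes the live states are fixed in advance.

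Shamir and Merhav [9] also proposed two diagrams with a *fixed* number of states. Their block partitioning (BP) scheme resets one state at prescribed times and has pointwise redundancy $O(\sqrt{C\ln N/N})$. Their decision weighting (DW) scheme selects the surviving states by a metric computed from the data. It achieves average redundancy $O(\ln N/N)$ for large transitions, but its pointwise guarantee is only $O(\ln\ln N/\ln N)$. This leaves open whether decisions help at all on the worst sequence, or whether a better metric could give the logarithmic rate on every sequence.

Later work confirmed the value of decisions for random data. Shamir and Costello [8] attained Merhav's bound on the average, with fixed complexity, under regularity conditions. Gafni, Iyengar, and Zeevi [1] obtained logarithmic expected cumulative squared error from one running mean that is restarted by a likelihood ratio test. For individual binary sequences, Mattern [6] obtained redundancy $O(C/\sqrt N)$ at fixed complexity by exponential smoothing. We know of no earlier lower bound that reflects the number of states of a data-dependent diagram.

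In this paper we determine the order of the best pointwise redundancy for every fixed number $S$ of states. With

$$\delta\triangleq\frac{C\ln(N/C)}{N},\qquad 1\le C\le N/2, \tag{1}$$

it is $\Theta(\delta^{2S/(2S+1)})$ when the live states may depend on the data, and $\Theta(\delta^{S/(S+1)})$ when they may not. The first rate is achieved by a strongly sequential scheme of fixed complexity that is given $C$. The matching lower bound allows the coder to remember the whole past and to compute without limit when it selects states and weights. It does require Krichevsky–Trofimov (KT) states and a flow of weight from older states to newer ones, as in all the schemes of [9]. It is not a bound on arbitrary algorithms of fixed complexity, or on average redundancy.

Section II defines the model. Section III treats nested block codes, and Section IV adds decisions to them. The lower bounds are presented in Section V, and Section VI concludes the paper. Two proofs are deferred to appendices.

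## II. Notation and Definitions

The alphabet $\Sigma$ has size $r\ge2$, and code lengths are in nats. Constants implied by $O$, $\Omega$, and $\Theta$ depend only on $r$ and $S$. We write $x(s,t]$ for $x_{s+1},\dots,x_t$, and $x^t$ for $x(0,t]$. The number of occurrences of a letter $\alpha$ in a string $w$ is $n_\alpha(w)$.

Let $\hat P(w)$ be the largest probability that a memoryless source assigns to $w$. The KT probability $K(w)$ is the product of the conditional probabilities

$$K(\alpha\mid w)\triangleq\frac{n_\alpha(w)+1/2}{|w|+r/2}.$$

Both $\hat P$ and $K$ equal one on the empty string. For $w=x(s,t]$ we write $\hat P(s,t]$ and $n_\alpha(s,t]$. It is known [5], [10] that, for a constant $c_r\ge0$ and all nonempty $w$,

$$\ln\frac{\hat P(w)}{K(w)}\le\frac{r-1}{2}\ln|w|+c_r. \tag{2}$$

A *state* is identified with its creation time $s$. At time $t\ge s$ its *window* is $x(s,t]$ and its *age* is $t-s$. An *$S$-state diagram* $\mathcal A$ specifies sets $A_t$ of *live* states, with

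$$A_0=\{0\},\qquad A_t\subseteq A_{t-1}\cup\{t\},\qquad |A_t|\le S.$$

It also specifies transition weights $W_t(s'\mid s)\ge0$ for $s\in A_{t-1}$, $s'\in A_t$, $s'\ge s$, such that $\sum_{s'}W_t(s'\mid s)\le1$. Both $A_t$ and $W_t$ are arbitrary functions of $x^t$. The probability assigned to $x^n$ is

$$Q(x^n)\triangleq\sum_{\substack{s_0\le\dots\le s_{n-1}\\ s_t\in A_t}}\ \prod_{t=1}^{n-1}W_t(s_t\mid s_{t-1})\prod_{t=0}^{n-1}K\big(x_{t+1}\mid x(s_t,t]\big). \tag{3}$$

It satisfies $\sum_\alpha Q(x^n\alpha)\le Q(x^n)$, and it is computed recursively from one weight per live state. A sequence $(s_t)$ in (3) is called a *path*. The diagram is *oblivious* if the sets $A_t$ do not depend on the data; its weights still may.

The BP scheme is an oblivious one-state diagram. The DW scheme with $S$ survivors is an $(S+4)$-state diagram, and it remains one if its metric is replaced by any other.

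The worst-case pointwise redundancy is

$$R(\mathcal A;N,C)\triangleq\frac1N\max_{x^N}\max_P\ln\frac{P(x^N)}{Q(x^N)},$$

where $P$ ranges over all PSMS's with at most $C$ transitions. We assume $1\le C\le N/2$ throughout. Each construction below has an integer parameter $\rho\ge2$, and always

$$\lambda\triangleq\lceil\ln\rho\rceil .$$

## III. Nested Block Codes

We begin with a baseline. It applies the nested partitions of [13], [4], [11] with a large branching factor, and we claim no novelty for it.

Let $\rho\ge2$ be the least integer with $C\lambda\rho^{S+1}\ge N$. For $1\le j\le S$, cut the time axis into *$j$-blocks* of length $m_j=\lambda\rho^j$. The states that code a letter are the left endpoints of the $S$ blocks containing it. When a state is created, it receives all the weight of the states eliminated at that time, and a fraction $1/m_S$ of the weight of every other state. Denote this oblivious diagram by $\mathcal B$.

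*Theorem 1:* $R(\mathcal B;N,C)=O(\delta^{S/(S+1)})$.

*Proof:* Start with the partition into $S$-blocks. Repeatedly split every $j$-block, $j>1$, that has a source transition in its interior into its $\rho$ subblocks. This leaves $O(C\rho)$ blocks.

Consider the path that codes each of these blocks with its left endpoint. Since $(1-1/m_S)^{m_S}\ge1/4$, its transition weights multiply to at least $1/(4m_S)$ per block. By (2), it therefore loses $O(\lambda)$ per block relative to $\hat P$. At most $C$ of the blocks contain a transition. These have length $m_1$, and on each of them $P\le1\le r^{m_1}\hat P$. The total is $O(C\rho\lambda)=O(N\delta^{S/(S+1)})$. □

## IV. A Decision Scheme

We now increase the ratio between consecutive block lengths from $\rho$ to $\rho^2$, and reset the diagram whenever the window of a live state differs significantly from the past. Such a reset pays for itself. As long as none occurs, the data are too homogeneous for a source transition to gain much.

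The scheme, denoted by $\mathcal D$, works in *epochs*. An epoch that starts after $n$ letters uses the least integer $\rho\ge\rho_0$ with

$$C\lambda\rho^{2S+1}\ge n, \tag{4}$$

and the parameters

$$m_j\triangleq\lambda\rho^{2j}\quad(1\le j\le S),\qquad h\triangleq2(r\ln m_S+2c_r+\ln4)=O(\lambda).$$

The constant $\rho_0$ is chosen so that $\log_2m_S+2\le\rho/4$ for all $\rho\ge\rho_0$.

Measure time from the start of the epoch, and define the metric

$$\Delta(s,t)\triangleq\ln\frac{\hat P(0,s]\,\hat P(s,t]}{\hat P(0,t]}\ge0. \tag{5}$$

This is the two-sample statistic of Ziv [14] and Gutman [3], which the DW scheme applies to two short blocks. Here it compares a window with the entire earlier part of the epoch. For $u=u_0\le\dots\le u_k=v$, telescoping gives

$$\sum_{i=1}^k\Delta(u_{i-1},u_i)=\Delta(u,v)+\ln\frac{\prod_i\hat P(u_{i-1},u_i]}{\hat P(u,v]}. \tag{6}$$

Both terms on the right are nonnegative. In particular, $\Delta$ is subadditive.

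An epoch consists of $\rho$ *rounds*. A round that starts at time $u$ proceeds as follows.

1. For each $j$, time is cut into $j$-blocks of length $m_j$, starting from $u$. Letter $t$ is coded by the states $b_1(t),\dots,b_S(t)$, where $b_j(t)$ is the left endpoint of the $j$-block containing $t$.
2. A state created inside the round receives all the weight of the states eliminated at that time, and a fraction $1/m_S$ of the weight of state $u$.
3. An *alarm* occurs after letter $t$ if $\Delta(b_j(t),t)\ge h$ for some $j$.
4. The round ends at the first alarm, or when its length reaches $\min\{m_S,\max(u,1)\}$. All the weight then passes to a new state.

This is an $S$-state diagram that does not use $N$. In addition to the counts and weights of its states, it needs only the letter counts of the epoch and a few counters. It performs $O(1)$ arithmetic operations and logarithm evaluations per letter.

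*Theorem 2:* $R(\mathcal D;N,C)=O(\delta^{2S/(2S+1)})$.

If no bound on the number of transitions is known, one may put $C=1$ in (4). The proof then gives redundancy $O\big((C+1)(\ln N/N)^{2S/(2S+1)}\big)$ simultaneously for all $C$.

The proof rests on the following lemma, which is established in Appendix A. Although only $S$ windows are tested at a time, the tests control every interval.

*Lemma 1:* Every interval $(s,t]$ contained in a round satisfies $\Delta(s,t)=O(\rho\lambda)$.

*Proof of Theorem 2:* Consider a round $(u,v]$, possibly cut short by the end of the data. Let $b=b_j(v)$ for any $j$; note that $b_S(v)=u$. The path that uses state $u$ until time $b$, and state $b$ afterwards, has weight at least $1/(4m_S)$. By (2), the conditional probability assigned to the round satisfies

$$Q(\text{round})\ge e^{-h/2}\,\hat P(u,b]\,\hat P(b,v]. \tag{7}$$

We use (7) in two ways. First take $b=u$ in every round. If source transitions cut a round into $k\ge2$ pieces, then (6) and Lemma 1 give $\ln P(\text{round})\le\ln\hat P(u,v]+O(k\rho\lambda)$. Hence an epoch with $c$ transitions in its interior satisfies

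$$\ln\frac{P(\text{epoch})}{Q(\text{epoch})}\le O\big((1+c)\rho\lambda\big). \tag{8}$$

Next, in each round that ends with an alarm, let $b$ be a state that caused it. Multiplying (7) over the rounds and applying (6) to the whole epoch yields

$$\ln\frac{\hat P(\text{epoch})}{Q(\text{epoch})}\le\frac{\rho h}{2}-h\cdot(\text{number of alarms}).$$

An epoch with no transition and at least $\rho/2$ alarms therefore contributes at most zero.

Call a complete epoch *quiet* if it has fewer than $\rho/2$ alarms. A round without an alarm either has length $m_S$ or at least doubles the elapsed time of the epoch. At most $\log_2m_S+2\le\rho/4$ such rounds are shorter than $m_S$. By (4), a quiet epoch that starts after $n$ letters thus has length at least $\rho m_S/4\ge n/(4C)$. Hence $O(C)$ quiet epochs start in any interval $[n,2n)$.

For $n\ge2C$, every epoch that starts by time $n$ has

$$\rho\lambda=O\Big((n/C)^{1/(2S+1)}\big(\ln(n/C)\big)^{2S/(2S+1)}\Big). \tag{9}$$

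Sum (8), without its term in $c$, over the quiet epochs, grouping them by $n=N,N/2,N/4,\dots$. The sum is dominated by a geometric series, and the epochs that start before time $2C$ add $O(C)$. The result is $O(C)$ times the right side of (9) at $n=N$. The same bound covers the epochs that contain transitions, and the last epoch. Division by $N$ completes the proof. □

## V. Lower Bounds

We now show that the orders in Theorems 1 and 2 cannot be improved. The diagram may depend on $N$ and $C$.

*Theorem 3:* Every $S$-state diagram $\mathcal A$ satisfies $R(\mathcal A;N,C)=\Omega(\delta^{2S/(2S+1)})$.

*Theorem 4:* Every oblivious $S$-state diagram $\mathcal A$ satisfies $R(\mathcal A;N,C)=\Omega(\delta^{S/(S+1)})$.

For $S=1$ and fixed $C$, these results show that the BP scheme has the best order among fixed partitions, and that the best order among partitions chosen sequentially from the data is $(\ln N/N)^{2/3}$.

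The idea is that $S$ ages cannot occupy $S+1$ disjoint ranges. At each moment we locate an empty range and give the data a small bias. The bias is too weak for the states younger than that range to profit from, and too brief for the older ones. It is added to an alternating sequence, since the fluctuations of a fair coin would offer data-dependent weights something to exploit.

*The construction.* We use two letters of $\Sigma$, written $\pm1$, and set $x_0=1$. A letter equal to its predecessor is a *repeat*, and its value is the *sign* of the repeat. Let $B$ be a large integer depending only on $S$. Let $H$ be a divisor of $\rho$. For $1\le j\le S+1$, define

$$m_j\triangleq B\lambda\rho^{2j},\qquad \ell_j\triangleq\frac{m_j}{H},\qquad D_j\triangleq\frac{\ell_j}{B\rho^{j-1}},\qquad \Gamma\triangleq\frac{D_j^2}{\ell_j}=\frac{\lambda\rho^2}{BH}. \tag{10}$$

Cut the time axis into *frames* of length $B$. In this section and in Appendix B, a *$j$-block* is an interval $(p\ell_j,(p+1)\ell_j]$ with $p$ an integer.

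For a frame $(\tau,\tau+B]$, list the ages of the states in $A_\tau$ as $a_S\ge\dots\ge a_1$, padding with zeros if there are fewer than $S$. Put $a_{S+1}=\infty$. The *level* of the frame is the least $j\le S$ with

$$a_j\ge m_j\quad\text{and}\quad a_{j+1}\ge\rho m_j, \tag{11}$$

and it is $S+1$ if there is no such $j$.

At the start of each $j$-block, choose a sign $\sigma$ opposite to the sum of the signs of all earlier repeats in frames of level $j$. Take $\sigma=1$ if that sum is zero. Within the block, every $\rho^{j-1}$th frame of level $j$ contains a *trial*. The trial is made at the earlier of the first two letters of the frame whose predecessor is $\sigma$, and that letter is a repeat with probability $1/8$. All other letters differ from their predecessors.

A $j$-block contains at most $D_j$ trials. Hence the running sum of the signs of level-$j$ repeats stays in $[-D_j,D_j]$.

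A $j$-block is *good* if at least a fraction $1/(S+1)$ of its frames have level $j$. Since the blocks are nested, averaging gives the following property.

**(G)** A $j$-block all of whose frames have level at most $j$ contains a good block of level at most $j$.

In particular, every $(S+1)$-block contains a good block. The next proposition, proved in Appendix B, states that the diagram hardly compresses this random sequence.

*Proposition 1:* Let $B$ be sufficiently large in terms of $S$, and $\rho$ in terms of $S$ and $B$. In each of the following cases there is a nonnegative supermartingale $M_n$, with $M_0=1$, such that the stated bound holds for all $n$.

(a) If $H=\rho$, and $G_n$ is the number of good blocks completed by time $n$, then

$$2^nQ(x^n)\le M_n\exp\{\lambda(1+G_n)\}.$$

(b) Suppose that the only trials made are the level-$j$ trials in $C'$ prescribed $j$-blocks, for a single $j$. If $G'_n$ is the number of good blocks of levels below $j$ completed by time $n$, then

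$$2^nQ(x^n)\le M_n\exp\{\lambda(1+G'_n)+12SC'\Gamma/H\}.$$

*Proof of Theorem 3:* It suffices to obtain the required value of $\ln(P/Q)$ at some time $n\le N$. Indeed, if $\theta$ is the letter distribution of the last segment, some letter $\alpha$ has $\theta(\alpha)>0$ and $Q(x^n\alpha)\le\theta(\alpha)Q(x^n)$. So the sequence can be extended without decreasing $P/Q$.

Some string of length $C+1$ has $Q\le2^{-C-1}$, and a PSMS with $C$ transitions gives it probability one. This proves the theorem when $N/C$ is bounded. We may therefore assume that $N/C$ is large.

Put $H=\rho$, $C'=\lceil C/2\rceil$, and $N_0=(S+1)C'\ell_{S+1}$. Choose the largest $\rho$ for which $N_0\le N$. Let $n$ be the first time at which $C'$ good blocks of one level have been completed, and call these blocks *selected*. By (G), $n\le N_0$. Also $G_n\le(S+1)C'$.

A good $j$-block contains at least $T_j=\lfloor D_j/(S+1)\rfloor$ trials. Draw the outcomes of the successive trials of each block in advance. Call a $j$-block *poor* if fewer than $T_j/16$ of its first $T_j$ outcomes are repeats. By Hoeffding's inequality this has probability at most $e^{-T_j/128}$.

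There are $O(C'\rho^{2S})$ blocks up to time $N_0$, and $D_j\ge\lambda\rho$. For large $\rho$, the expected number of poor blocks among them is thus at most $C'/8$. By Markov's inequality and the maximal inequality for supermartingales, with probability at least $1/2$ there are at most $C'/2$ poor blocks and $\sup_tM_t\le4$. Fix such an outcome.

We need a lower bound on the letter sum $y$ of a selected $j$-block that is not poor. Up to an error of at most 2, $y$ is the sum of the signs of the repeats in the block. The levels contribute as follows.

- Level $j$ contributes at least $T_j/16$ in absolute value.
- Each level $i<j$ contributes at most $2D_i\le2D_j/\rho$.
- Each level $i>j$ contributes at most $1+\ell_j/(B\rho^{i-1})\le1+D_j/\rho$.

Hence $|y|\ge D_j/(20(S+1))$ for large $\rho$. By Pinsker's inequality,

$$\ln\big(2^{\ell_j}\hat P(\text{block})\big)\ge\frac{y^2}{2\ell_j}\ge\frac{\Gamma}{800(S+1)^2}.$$

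Let $P$ use the empirical distribution on each selected block, and the uniform distribution on $\{\pm1\}$ elsewhere. The last selected block ends at $n$, so $P$ has at most $2C'-1\le C$ transitions, and

$$\ln\big(2^nP(x^n)\big)\ge\frac{C'\Gamma}{1600(S+1)^2}. \tag{12}$$

Here $\Gamma=\lambda\rho/B$. Proposition 1(a) bounds $\ln(2^nQ(x^n))$ from above by $O(C\lambda)$. Therefore $\ln(P/Q)=\Omega(C\lambda\rho)$. Since $N=\Theta(C\lambda\rho^{2S+1})$, the theorem follows. □

*Proof of Theorem 4:* As before, assume that $N/C$ is large. Put $H=38400\,S(S+1)^2$, and let $\rho$ be the largest multiple of $H$ with $N_0\le N$.

Because the diagram is oblivious, the good blocks are known in advance. Let $j$ be the least level that has $C'$ good blocks by time $N_0$. Select the first $C'$ of them, let $n$ be the end of the last one, and make only the level-$j$ trials in the selected blocks. By the minimality of $j$, we have $G'_n\le SC'$.

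The preceding argument again gives an outcome that satisfies (12) and $M_n\le4$. By the choice of $H$, the term $12SC'\Gamma/H$ in Proposition 1(b) is half of the right side of (12). Thus $\ln(P/Q)=\Omega(C\lambda\rho^2)$, while $N=\Theta(C\lambda\rho^{2S+2})$. □

## VI. Summary and Conclusions

For KT diagrams with a fixed number $S$ of states and a forward flow of weight, the optimal worst-case pointwise redundancy has order $\delta^{2S/(2S+1)}$ with decisions and $\delta^{S/(S+1)}$ without them. Data-dependent elimination, proposed in [9] for sources with large transitions, therefore also helps on the worst sequence, and the help amounts to doubling the number of states. One extra vector of counts suffices to obtain this gain. Further side computation does not improve the order.

We have not optimized the constants, which are large. We leave open the case of growing $S$, the optimal dependence on $C$ when no bound on it is given, and diagrams that return weight to older states, as happens when weights are renormalized after pruning.

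## Appendix A: Proof of Lemma 1

Let the round be $(u,v]$. An epoch has at most $\rho m_S$ letters, so $\ln v=O(\lambda)$. Let $p_t$ be the empirical distribution of $x(0,t]$. Evaluating the likelihood of $x(0,t]$ at $p_t$, which satisfies $p_t\ge(1-1/t)p_{t-1}$ and $p_t(x_t)\ge1/t$, shows that $\Delta(t-1,t)\le1+\ln t$. By subadditivity we may therefore assume $s<t<v$. Then $u\ge1$, $t-u\le u$, and no alarm has occurred in the round up to time $t$.

Let $\psi(x,y)\triangleq x\ln(x/y)-x+y$ and $\ell=t-s$. Then

$$\Delta(s,t)=\sum_\alpha\Big[\psi\big(n_\alpha(0,s],\,sp_t(\alpha)\big)+\psi\big(n_\alpha(s,t],\,\ell p_t(\alpha)\big)\Big]. \tag{A.1}$$

We use the elementary bounds

$$(\sqrt x-\sqrt y)^2\le\psi(x,y)\le2|x-y|\ln\Big(1+\frac{|x-y|}{y}\Big). \tag{A.2}$$

Suppose that $(s,t]$ lies in a $j$-block with left endpoint $b$. For $t'\in\{s,t\}$ we have $\Delta(b,t')<h$. With square roots taken componentwise, (A.1) and (A.2) give

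$$b\,\big\|\sqrt{p_b}-\sqrt{p_{t'}}\big\|^2+\Big\|\sqrt{n(b,t']}-\sqrt{(t'-b)p_{t'}}\Big\|^2<h.$$

Since $t'-b\le b$, the triangle inequality yields $\|\sqrt{n(b,t']}-\sqrt{(t'-b)p_t}\|\le3\sqrt h$. Subtracting the counts for $t'=s$ from those for $t'=t$, we obtain

$$d_\alpha\triangleq\big|n_\alpha(s,t]-\ell p_t(\alpha)\big|=O\Big(\sqrt{\lambda m_jp_t(\alpha)}+\lambda\Big).$$

In both terms of (A.1) the two arguments differ by $d_\alpha$, and $s\ge\ell$. Hence

$$\Delta(s,t)\le4\sum_{\alpha:\,p_t(\alpha)>0}d_\alpha\ln\Big(1+\frac{d_\alpha}{\ell p_t(\alpha)}\Big). \tag{A.3}$$

Consider one term and write $p=p_t(\alpha)$. Note that $p\ge1/t$ and $d_\alpha\le\ell$. If $m_jp\le\lambda$, the term is $O(\lambda^2)=O(\rho\lambda)$. Otherwise $d_\alpha=O(\sqrt{\lambda m_jp})$, and we have two estimates.

- If $j=1$, the term is $O\big(\rho\lambda\sqrt p\ln(1+1/p)\big)=O(\rho\lambda)$.
- If $\ell\ge m_j/\rho$, the term is at most $d_\alpha^2/(\ell p)=O(\rho\lambda)$.

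There remains the case $j\ge2$ and $\ell<m_j/\rho=\rho m_{j-1}$. Then $(s,t]$ consists of at most $\rho$ complete $(j-1)$-blocks, each with $\Delta<h$, and at most two subintervals of $(j-1)$-blocks. Subadditivity and induction on $j$ complete the proof, since the round lies in one $S$-block. □

## Appendix B: Proof of Proposition 1

We attach a potential to each window. It reduces the gain of a path to a supermartingale factor and a sum of errors incurred when the path changes state. We then charge these errors to the variation of the logarithm of the path's age.

On strings of $\pm1$, replacing $K$ by the binary KT probability can only increase (3). We therefore take $r=2$. Put $\varepsilon=2/B$, so that repeats are at least $1/\varepsilon$ apart.

For a window $w$, let $a$ be its length and $y$ its letter sum. A repeat is *in* $w$ if both of the equal letters belong to $w$. Define

$$k(w)\triangleq\Big\lfloor\tfrac12(\text{number of runs of }w)\Big\rfloor,\qquad\kappa(w)\triangleq\ln(k(w)+1).$$

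The number of runs is $a$ minus the number of repeats, so $a/4\le k+1\le a+1$. Appending a letter cannot decrease $k$, and passing to a suffix cannot increase it.

Let $f(w)\triangleq2^{-a}/K(w)$, so that $2K(x\mid w)=f(w)/f(wx)$. Let $F_k\triangleq\prod_{i=1}^k\frac{2i}{2i-1}$. If the rarer letter occurs $\nu$ times in $w$, then

$$f(w)=F_\nu\prod_{i=0}^{|y|-1}\Big(1+\frac{i}{2\nu+i+1}\Big)^{-1}. \tag{B.1}$$

The potential is

$$g(w)\triangleq\begin{cases}f(w)\Big(1+\dfrac1{2\lceil a/2\rceil}\Big),&\text{if $w$ has exactly one repeat and begins with the repeated letter,}\\[2mm] f(w),&\text{otherwise.}\end{cases}$$

*Lemma B.1:* If $w'$ is a suffix of a window $w$, then

$$\ln\frac{g(w')}{g(w)}\le-\frac14\big(\kappa(w)-\kappa(w')\big)+\xi(w),$$

where $\xi(w)=0$ if $w$ has at most one repeat, and $\xi(w)=3\varepsilon+y^2/a$ otherwise.

*Proof:* Write $k=k(w)$ and $k'=k(w')$. The sequences $F_k/\sqrt{k+1}$ and $(k+2)^2/(k+1)$ are increasing. Hence so are

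$$F_k/(k+1)^{1/4}\quad\text{and}\quad F_{k+1}/(k+1)^{1/4}. \tag{B.2}$$

A window without repeats has $g=F_k$. For a window with one repeat, say of sign $+$, (B.1) gives the following values.

| First letter | Last letter | Runs | $g$ |
|---|---|---|---|
| $+$ | $+$ | $2k+1$ | $F_k$ |
| $-$ | $+$ | $2k$ | $F_k$ |
| $+$ | $-$ | $2k$ | $F_k\,(1+\frac1{2k+2})$ |
| $-$ | $-$ | $2k+1$ | $F_{k+1}$ |

In all these cases $F_k\le g\le F_{k+1}$.

Suppose that $w$ has at most one repeat and $w'\ne w$. If $g(w')=F_{k'}$, the claim follows from (B.2). Otherwise both windows belong to the last two rows of the table. If $k'=k$, then $w$ has $2k+1$ runs, and $g(w)=F_{k+1}\ge g(w')$. If $k'<k$, then

$$\frac{g(w)}{g(w')}\ge\prod_{i=k'+2}^{k+1}\Big(1+\frac1{2i}\Big)\ge\sqrt{\frac{k+2}{k'+2}}\ge\Big(\frac{k+1}{k'+1}\Big)^{1/4}.$$

A window with at least two repeats has $a\ge1/\varepsilon$ and at most $2\varepsilon a$ repeats. Hence $2k+1\ge a/2$ and $0\le\nu-k\le3\varepsilon a/2$. By (B.1), such a window satisfies

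$$F_ke^{-y^2/a}\le g\le F_ke^{3\varepsilon},\qquad F_{k+1}\le F_ke^{2\varepsilon}.$$

Let $w$ be such a window. Either $g(w')\le F_{k'}e^{3\varepsilon}$ or $g(w')\le F_{k'+1}$. In both cases (B.2) gives $g(w')/(k'+1)^{1/4}\le e^{3\varepsilon}F_k/(k+1)^{1/4}$, and the claim follows. □

We now define the supermartingale. Let

$$\mu(w,x)\triangleq2K(x\mid w)\,\frac{g(wx)}{g(w)}\,e^{-(\kappa(wx)-\kappa(w))/8}.$$

Appending a letter can increase $g/f$ only if $w$ has no repeat and has odd length $2k+1$. For all other $w$, we have $\mu\le1$.

For such a $w$, put $z=1/(k+1)$. If $x$ is a repeat, then $\mu=1+z/2$. If it is not, then $\mu=(1+z)^{-1/8}\le1-z/13$. A repeat has conditional probability at most $1/8$, and $\frac18\cdot\frac12<\frac78\cdot\frac1{13}$. So the conditional mean of $\mu$ never exceeds one.

Define $M_n$ by (3), with $\mu(x(s_t,t],x_{t+1})$ in place of each KT factor, and let $M_0=1$. Since $W_t$ depends only on $x^t$ and sums to at most one, $M_n$ is a nonnegative supermartingale.

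Fix $n$ and a path, and close the path by setting $s_n=n$. A *switch* occurs at time $t$ if $s_t\ne s_{t-1}$. It replaces the window $w=x(s_{t-1},t]$ by its suffix $x(s_t,t]$. Along the path, $\kappa$ rises when letters are read, falls at switches, and starts and ends at zero. Let $V$ be its total rise, so that its total variation is $2V$. Telescoping $g$ and applying Lemma B.1, we get

$$\prod_t2K\big(x_{t+1}\mid x(s_t,t]\big)\le\exp\Big\{-\frac V8+\sum_{\text{switches}}\xi(w)\Big\}\prod_t\mu\big(x(s_t,t],x_{t+1}\big). \tag{B.3}$$

It remains to bound the sum of the errors. Call a switch *costly* if the window it leaves has at least two repeats.

*Lemma B.2:* There are at most $16SV$ costly switches.

*Proof:* Consider a costly switch at time $t$, and let $q=k(w)+1$. For large $B$ we have $q\ge1/(4\varepsilon)\ge2S+4$. Follow the path through this switch and the next $S-1$ switches, or until it closes. We show that $\kappa$ varies by at least $1/8$ on this portion.

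This is clear if $k+1$ leaves $[q/2,2q]$, as it does if the path closes. Otherwise the portion visits $S+1$ states. They cannot all belong to $A_{t-1}$, so the last one was created at time $t$ or later. When it is entered, its window has at least $q-2$ runs. Thus the $S-1$ intermediate states read at least $q-3$ letters that are not repeats.

A state that reads $p$ such letters raises $k$ by at least $(p-1)/2$. So $k$ rises by at least $(q-S-2)/2\ge q/4$ in total, and $\kappa$ rises by at least $1/8$. Each change of $\kappa$ belongs to at most $S$ portions, which proves the lemma. □

Two properties of the levels follow from the minimality of $j$ in (11). Both refer to the ages at the start of a frame.

**(P1)** At level 1, all live ages are at least $m_1$. At level $S+1$, all are below $m_S$. At any other level $j$, each is below $m_{j-1}$ or at least $m_j$.

**(P2)** Let $1\le i\le S$. At level $i$ or $i+1$, at least $S-i$ live states have age at least $\rho m_i$, and at most one has age in $[m_i/\rho,\rho m_i)$.

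For (P1), a level $j\ge2$ has $a_j\ge\rho m_{j-1}$, so the failure of (11) at $j-1$ forces $a_{j-1}<m_{j-1}$. For (P2), both levels have $a_{i+1}\ge\rho m_i$. If $i\ge2$, the failure of (11) at $i-1$ forces $a_{i-1}<\rho m_{i-1}=m_i/\rho$.

A switch that leaves state $s$ at time $t$ is *$i$-marked* if $t-s\le\lambda m_i$ and some frame of level $i$ or $i+1$ starts at a time $\tau$ with $s+m_i/\lambda\le\tau<t$. We call $\tau$ its *witness*.

*Lemma B.3:* The number of $i$-marked switches is at most $1+8V/\lambda+G$, where $G$ is the number of good blocks of levels below $i$ completed by time $n$.

*Proof:* Consider consecutive $i$-marked switches at times $t<t'$, leaving states $s<s'$, with witnesses $\tau$ and $\tau'$. We have $\tau'\ge t$. Otherwise both $s$ and $s'$ would be live at $\tau'$ with ages in $[m_i/\lambda,\lambda m_i]$, contrary to (P2). So the intervals $(\tau,t]$ of different $i$-marked switches are disjoint.

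For at most $8V/\lambda$ consecutive pairs, $\kappa$ varies by at least $\lambda/4$ from just before the first switch to just before the second. For any other pair, we show that $(\tau,t]$ contains a good block of level below $i$.

On this portion of the path the age starts in $[m_i/\lambda,\lambda m_i]$. For large $\rho$ it therefore stays in $[m_i/\sqrt\rho,\sqrt\rho\,m_i]$. Any $4S$ consecutive letters of the portion are read by at most $S$ states, because those states are all live before the first of these letters. The letters include at most one repeat. So some state reads three nonrepeats, and $\kappa$ rises by at least $1/(\sqrt\rho\,m_i+1)$. Since the variation is below $\lambda/4$, it follows for large $\rho$ that $t'-t<\rho m_i/2$.

By (P2), at time $\tau'$ there are $S-i$ live states of age at least $\rho m_i$. They were created before $t-\rho m_i/2<s$. They are therefore older than $s$ and live throughout $[s,t]$.

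The state $s^+$ entered at time $t$ then has age at least $m_i/\sqrt\rho$. Let $J=[t-m_i/(2\sqrt\rho),\,t)$. At every time in $J$, the states $s$ and $s^+$ and the $S-i$ older ones are all live, with ages at least $m_i/\rho$. For $i=1$ this gives $S+1$ live states, which is impossible. For $i\ge2$ it implies (11) at $i-1$, so every frame starting in $J$ has level below $i$.

The length of $J$ exceeds $2\ell_{i-1}$. By (G), it contains a good block of level below $i$. Finally, $s$ and $s^+$ both have ages in $[m_i/\rho,\rho m_i)$ throughout $J$. By (P2), $\tau\notin J$, and so $J\subset(\tau,t]$. □

*Proof of part (a):* Consider a costly switch from a window of length $a$ and sum $y$. Up to an error of at most one, $y$ is the sum of the signs of the repeats in the window. Each of these repeats lies in a frame at whose start the state was live. By (P1), for exactly one $i\in\{1,\dots,S\}$ it is of one of two kinds:

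- its frame has level $i+1$ and started when the age was below $m_i$; or
- its frame has level $i$ and started when the age was at least $m_i$.

Let $y_i$ be the sum of the signs of the repeats assigned to $i$. The frames containing level-$(i+1)$ trials are at least $B\rho^i$ apart. So there are at most $1+\min(a,m_i)/(B\rho^i)$ repeats of the first kind. Those of the second kind have a sum of absolute value at most $2D_i$, and there are none if $a<m_i$. When $H=\rho$, we have $D_i=m_i/(B\rho^i)$. Hence

$$|y_i|\le1+\frac{3\min(a,m_i)}{B\rho^i}.$$

Since $a\ge B/2$ and $m_i=B\lambda\rho^{2i}$, this gives $y_i^2/a=O(\lambda/B)$. Here and below, the implied constants do not depend on $B$.

If the switch is not $i$-marked, there are two possibilities. Either $a>\lambda m_i$, or all repeats assigned to $i$ come from frames that started at ages below $m_i/\lambda$. In the latter case $|y_i|\le1+\min(a,m_i/\lambda)/(B\rho^i)$. In both cases $y_i^2/a=O(1/B)$.

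Now $y^2\le(S+1)(1+\sum_iy_i^2)$. Lemmas B.2 and B.3 therefore give

$$\sum_{\text{switches}}\xi(w)\le\frac cB\big[V+\lambda(1+G_n)\big], \tag{B.4}$$

where $c$ depends only on $S$. Take $B\ge8c$. The exponent in (B.3) is then at most $\lambda(1+G_n)$ for every path. Multiplying by the transition weights and summing over the paths proves (a).

*Proof of part (b):* Only $y_{j-1}$ and $y_j$ can be nonzero, where we set $y_0=y_{S+1}=0$. So $y^2\le3(1+y_{j-1}^2+y_j^2)$. The sum $y_{j-1}$ contains only repeats of the first kind, whose bounds do not involve $H$. All the errors other than $3y_j^2/a$ are thus bounded as in (B.4), with $G'_n$ in place of $G_n$.

The sum $y_j$ contains only repeats of the second kind, so $|y_j|\le2D_j$. If it is nonzero, the state had age at least $m_j\ge\ell_j$ during one of the prescribed blocks. It was therefore live at the start of that block, and $a\ge m_j$. There are at most $SC'$ such states, and a path leaves each of them at most once. These switches add at most

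$$SC'\cdot\frac{12D_j^2}{m_j}=\frac{12SC'\Gamma}{H}$$

to the exponent in (B.3). This proves (b). □
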